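# Causal Discovery on Path Spaces under Unknown Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic differential equations (SDEs) whose sample paths enter the data set with an unknown probability that may depend on the entire trajectory, hidden coordinates included. Such selection can make every pair of processes conditionally dependent. We prove that the curl of the drift remains identifiable, provided only that the selection rule is stable under uniformly small perturbations of the path. Under full observation and positive selection probabilities, this determines the drift exactly up to a gradient. For generic drifts, with feedback and any number of hidden processes, it determines which observed processes are directly connected, and we characterize the resulting equivalence classes of graphs. We then find the statistical cost of selection. For $\gamma$-Hölder selection rules, the minimax rate for estimating the average curl from $N$ paths is $N^{-(2\gamma-1)/(4\gamma)}$ if $1/2<\gamma\le1$, and is slower than every power of $N$ if $\gamma\le1/2$. The optimal estimator yields a $t$-test for adjacency that requires no model of the drift, the hidden processes, or the selection.

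## 1 Introduction and Related Work

Collections of trajectories are rarely random samples. A patient enters a registry because of how a disease developed, a cell is tracked only if it survives the experiment, and a fund stays in a database only if its losses never crossed a limit. In each case inclusion depends on the whole history of the system, often through quantities that were not measured.

Constraint-based causal discovery in continuous time uses either local independence (Didelez, 2008; Mogensen and Hansen, 2020) or conditional independence between path segments (Manten et al., 2024). Our starting point is E-separation (Manten et al., 2025), which is testable, uses the direction of time, and allows for cycles and hidden processes. Kempf et al. (2026) refine it to W-separation and characterize the corresponding equivalence classes. Boeken and Mooij (2026) prove $\sigma$- and $d$-separation Markov properties for cyclic SDEs. Discovery with these criteria presumes that the recorded paths follow the law of the system. This assumption matters: after selection, independent Brownian motions can have exactly the law of a system in which every process drives every other (Section 3.1).

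In static models, selection is represented by conditioning on an additional node (Spirtes et al., 1995; Bareinboim and Pearl, 2012; Chen and Mooij, 2026). Zheng et al. (2024) treat discrete sequences. These methods need the selection to have structure. For example, odds ratios survive when inclusion depends only on the outcome (Didelez et al., 2010). If inclusion is an arbitrary continuous function of all variables, any two continuous positive densities can produce the same data.

The work closest to ours concerns reciprocal diffusions. The curl of the drift is unchanged when a diffusion is reweighted by a function of its two endpoints (Krener, 1988; Clark, 1991), and Roelly and Thieullen (2005) study this invariance by integration by parts. We also use three ideas from elsewhere. Lévy's area is not a continuous function of the path (Lyons, 1991), which is also the obstacle to robust filtering with several observed processes (Clark, 1978; Crisan et al., 2013). Small, fast loops generate iterated brackets (Sussmann, 1991). Signed areas indicate lead–lag relations and irreversibility (Baryshnikov and Schlafly, 2016; Ghanta et al., 2017).

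In this paper we develop identification and estimation theory for additive-noise SDEs under selection. Our results **(i)** allow selection to depend on all processes at all times, unlike the work above; **(ii)** allow cycles and hidden processes, and distinguish direct edges from confounding and hidden mediation, unlike E-separation; **(iii)** characterize which graphs remain indistinguishable; and **(iv)** give a minimax optimal estimator, with a sharp threshold at Hölder exponent $1/2$. The main results are Theorems 3.1 and 4.2.

## 2 Stochastic Differential Equations, Graphs, and Selection

**Data generating process.** Let $V=\{1,\dots,d\}$ and
$$
dX^k_t=\mu^k(X_t)\,dt+dW^k_t,\qquad k\in V,\quad t\in[0,1]. \tag{1}
$$
The drift $\mu$ is smooth, and its partial derivatives of each order $\ge1$ are bounded. The Brownian motions are independent of each other and of $X_0\sim\nu$. We assume $\mathbb E e^{c|X_0|}<\infty$ for some $c>0$, and allow the coordinates of $X_0$ to be dependent. Other constant noise levels can be read off the quadratic variation and scaled away.

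We write $P$ for the law of $X$ and $\|x\|_\infty=\sup_t|x_t|$. Only the processes in $O\subseteq V$ are observed, and $d$ is unknown.

**Graph terminology.** Let $\mathcal G$ be a directed graph (DG) on $V$, possibly cyclic. The drift is *compatible* with $\mathcal G$ if each $\mu^j$ depends only on $x_j$ and on the $x_k$ with $k\in\mathrm{pa}_j$. We suppress self-loops, so $j\notin\mathrm{pa}_j$. The *skeleton* is the set of adjacent pairs. A *collider* is a configuration $i\to k\leftarrow j$ with $i\ne j$, whether or not $i$ and $j$ are adjacent. The subgraph induced on $O$ is $\mathcal G|_O$.

**Selection.** A *selection rule* is a Borel function $S:C([0,1],\mathbb R^V)\to[0,1]$ with $\alpha:=\mathbb E_PS(X)>0$. A path $x$ is recorded with probability $S(x)$, so selected paths have law
$$
Q(dx)=\alpha^{-1}S(x)\,P(dx).
$$
The data are independent draws from the *recorded law* $Q^O$, the law of $X^O$ under $Q$. Neither $S$ nor $\alpha$ is known.

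Some restriction on $S$ is necessary. For any two drifts with the same initial law, put $D=dP'/dP$. The rules $\min(1,D)$ and $\min(1,1/D)$ then produce the same $Q$.

**Definition 2.1 (Stable selection).** A selection rule is *stable* if $S(X+u_n)\to S(X)$ in $P$-probability for every sequence of deterministic Lipschitz paths with $u_n(0)=0$ and $\|u_n\|_\infty\to0$. A *model* is a triple $(\mu,\nu,S)$ with $S$ stable.

Every rule that is continuous in $\|\cdot\|_\infty$ at $P$-almost every path is stable. This includes survival under a continuous hazard, $S=\exp(-\int_0^1 h(t,x_t)\,dt)$. It also includes hard inclusion criteria $S=\mathbf 1\{g(x)\le c\}$ with $g$ continuous and $P(g(X)=c)=0$. Here $g$ may involve values at follow-up visits, running maxima, and time averages of any of the processes.

## 3 A Markov Property that Survives Selection

### 3.1 The Curl of the Drift

The *curl* of the drift is
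$$
F_{ij}=\partial_i\mu^j-\partial_j\mu^i .
$$
It vanishes when $i$ and $j$ are not adjacent. When there is no edge $j\to i$, it equals the direct effect $\partial_i\mu^j$ of $X^i$ on the drift of $X^j$. In general $F_{ij}(X_t)$ depends on hidden coordinates. Our first result shows that its law is nevertheless determined by the data.

**Theorem 3.1 (The curl survives selection).** *Suppose that two models, possibly with different numbers of hidden processes, have the same recorded law. Then the joint law under selection of $X^O$ and the processes*
$$
\big(\partial^\beta F_{ij}(X_t)\big)_{t\in[0,1]},\qquad i,j\in O,\quad\beta\in\mathbb N_0^O,
$$
*is the same in both models.*

All proofs are in Appendix A. The idea is to add many small loops to the observed path. In the limit a stable rule does not react to them, whereas the log-likelihood changes by the circulation of the drift around the loops.

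**Theorem 3.2 (Identification up to a gradient).** *Consider fully observed models.*

1. *If $(\mu,\nu,S)$ and $(\mu',\nu',S')$ have the same recorded law, and either $S>0$ or both drifts are real-analytic, then $\mu'-\mu$ is a gradient.*
2. *Conversely, let $(\mu,\nu,S)$ be a model and $\psi$ a smooth function. Suppose that $\psi$ has compact support and $\mu'=\mu+\nabla\psi$. Alternatively, suppose that $S$ vanishes on paths leaving some bounded cube, and that the drift $\mu'$ equals $\mu+\nabla\psi$ near that cube. In both cases, some model $(\mu',\nu,S')$ has the same recorded law.*

In particular, an unselected system with drift $\nabla\psi$, $\psi\in C_c^\infty$, has the same law as independent Brownian motions under selection. The graph of the first system can be complete, while that of the second is empty.

Under full observation, the first conclusion extends to dependence through the diffusion coefficient.

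**Proposition 3.3 (State-dependent noise).** *Replace $dW^k_t$ in (1) by $\sigma^k(X_t)\,dW^k_t$. Assume that all coefficients and their derivatives are bounded and that $\inf\sigma^k>0$. If two fully observed systems of this form have the same law under continuous, strictly positive selection rules, then $\sigma=\sigma'$, and $\big((\mu'^k-\mu^k)/(\sigma^k)^2\big)_{k\in V}$ is a gradient.*

### 3.2 A Characterization of Equivalence under Selection

For $C\subseteq V$, write $\partial_C=\prod_{k\in C}\partial_k$.

**Definition 3.4 (Curl separation).** For distinct $i,j$ and $C\subseteq V\setminus\{i,j\}$, we write $(i,j,C)\in\mathcal I^{\mathcal G}$ if
$$
C\cup\{i\}\not\subseteq\mathrm{pa}_j\quad\text{and}\quad C\cup\{j\}\not\subseteq\mathrm{pa}_i .
$$
A model compatible with $\mathcal G$ is *faithful* if, for triples within $O$, the process $\partial_CF_{ij}(X_t)$ vanishes $Q$-almost surely only when $(i,j,C)\in\mathcal I^{\mathcal G}$.

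**Proposition 3.5 (Markov property and generic faithfulness).** *Let $\mu$ be compatible with $\mathcal G$. Then $(i,j,C)\in\mathcal I^{\mathcal G}$ implies $\partial_CF_{ij}=0$. Moreover, for Lebesgue-almost every $\vartheta$, all models with drift*
$$
\mu^j(x)+\sum_{\emptyset\ne A\subseteq\mathrm{pa}_j}\vartheta_{j,A}\prod_{k\in A}\sin x_k,\qquad j\in V,
$$
*are faithful, whatever their initial law and selection rule.*

**Theorem 3.6 (Graphs that explain the recorded law).** *Let a model be compatible with and faithful to $\mathcal G$.*

1. *If a model compatible with $\mathcal G'$, with any number of hidden nodes, has the same recorded law, then $\mathcal I^{\mathcal G'|_O}\subseteq\mathcal I^{\mathcal G|_O}$. Equality holds if it is also faithful.*
2. *Conversely, let $O=V$ and let $S$ vanish outside a bounded set of paths. Then every DG $\mathcal G'$ on $V$ with $\mathcal I^{\mathcal G'}\subseteq\mathcal I^{\mathcal G}$ has a compatible model with the same recorded law.*
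3. *DGs with the same curl separations have the same skeleton. Two DGs without cycles of length two have the same curl separations if and only if they have the same skeleton and the same colliders.*

Thus the skeleton is identified even inside strongly connected components, where E-separation cannot determine it. Among graphs without two-cycles, every edge into a node with at least two parents is oriented. On the other hand, an isolated edge cannot be oriented under selection, although E-separation orients it in unselected data.

### 3.3 Selection in the Presence of Latent Variables

Theorem 3.6 concerns the induced subgraph $\mathcal G|_O$, so hidden confounders and mediators create no adjacencies. The latent projection, by contrast, is not identifiable under selection.

To see this, let $X^1$ be a Brownian motion, let a hidden process $Z$ have drift $X^1$, and let $X^2$ have drift $Z$. Start all three at zero. Girsanov's theorem and integration by parts show that $(X^1,X^2)$ has the Wiener density
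$$
\rho(y)=\mathbb E\exp\Big(\int_0^1(y^1_t+y^2_1-y^2_t)\,dB_t-\tfrac12\int_0^1\big((y^1_t)^2+B_t^2\big)\,dt\Big),
$$
where $B$ is a Brownian motion. This function is continuous and bounded on bounded sets. Let $\chi$ be a continuous selection rule on the observed paths with bounded support. The chain selected by $\chi$ has the same recorded law as two independent Brownian motions selected by a multiple of $\chi\rho$.

## 4 Testing, and a Threshold at Exponent One Half

We now quantify stability. Put $\operatorname{osc}_\delta S(x)=\sup_{\|u\|_\infty\le\delta}|S(x+u)-S(x)|$. Fix $d$, $p\in(1,\infty]$ and $K\ge8$. For $\gamma\in(0,1]$, let $\mathcal M_\gamma$ consist of the models in which $|\mu(0)|$ and all first and second derivatives of $\mu$ are bounded by $K$, and
$$
\mathbb Ee^{|X_0|/K}\le K,\qquad\alpha\ge1/K,\qquad\|\operatorname{osc}_\delta S\|_{L^p(P)}\le K\delta^\gamma\quad\text{for all }\delta>0. \tag{2}
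$$
The last condition holds for $\gamma$-Hölder rules. With $\gamma=1/p$, it also holds for hard criteria $\mathbf 1\{g\le c\}$ when $g$ is Lipschitz and $g(X)$ has a bounded density. Such criteria therefore allow $\gamma$ arbitrarily close to one.

Fix distinct $i,j\in O$ and a $K$-Lipschitz weight $\varphi:\mathbb R^O\to[1,3]$, for instance $\varphi=1$. The target is the average curl
$$
\theta=\mathbb E_Q\int_0^1\varphi(X^O_t)\,F_{ij}(X_t)\,dt .
$$
It is zero whenever $i$ and $j$ are not adjacent.

**The statistic.** Divide $[0,1]$ into $n$ blocks with endpoints $t_m=m/n$. Let $\xi_m$ and $\eta_m$ be the increments of $X$ over the first and second half of block $m$. Define
$$
T_n=\sqrt{\frac{128\,n}{\pi}}\;\sum_{m=0}^{n-1}\varphi(X^O_{t_m})\,\frac{\xi_m^i\eta_m^j-\xi_m^j\eta_m^i}{\sqrt{(\xi_m^i+\eta_m^i)^2+(\xi_m^j+\eta_m^j)^2}} . \tag{3}
$$
The fraction is the signed distance, in the $(i,j)$-plane, of the middle observation from the chord of the block. Thus $T_n$ measures whether the path tends to bend left or right. It uses $2n+1$ observations per path.

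Below, $\lesssim$ and $\asymp$ hide constants depending only on $d,p,K,\gamma$ and the order of the moment involved.

**Proposition 4.1 (Bias and variance).** *Uniformly over $\mathcal M_\gamma$, and for every finite $q\geq 1$,*
$$
|\mathbb E_QT_n-\theta|\lesssim n^{1/2-\gamma},\qquad\operatorname{Var}_QT_n\asymp n,\qquad\mathbb E_Q|T_n|^q\lesssim n^{q/2}.
$$

**Theorem 4.2 (Minimax rate under unknown selection).** *Let $\varphi=1$, and define*
$$
R_N(\gamma)=\inf_{\hat\theta}\ \sup_{\mathcal M_\gamma}\ \big(\mathbb E(\hat\theta-\theta)^2\big)^{1/2},
$$
*where $\hat\theta$ ranges over all estimators based on $N$ continuously observed recorded paths.*

1. *If $1/2<\gamma\le1$, then $R_N(\gamma)\asymp N^{-(2\gamma-1)/(4\gamma)}$. The sample mean of $T_n$ with $n=\lceil N^{1/(2\gamma)}\rceil$ attains this rate.*
2. *If $0<\gamma\le1/2$, then $N^aR_N(\gamma)\to\infty$ for every $a>0$.*

*The lower bounds already hold for distinguishing an empty graph under Hölder selection from a single linear edge without selection.*

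Lipschitz selection thus gives the rate $N^{-1/4}$, and hidden processes do not change the exponent. For $\gamma\le1/2$, the parameter $\theta$ is still identified by Theorem 3.1, but it cannot be learned at a polynomial rate.

The proof explains the threshold. The value of $T_n$ can typically be reset to zero by moving the path a distance of order $1/n$. This changes the log-likelihood of an edge by order $n^{-1/2}$, and the selection probability by at most order $n^{-\gamma}$.

**Corollary 4.3 (A test of adjacency).** *Let $\gamma>1/2$ and $n=\lceil N^a\rceil$ with $1/(2\gamma)<a<1$. Let $\bar T$ and $\hat s$ be the sample mean and standard deviation of $T_n$. Then $\sqrt N(\bar T-\theta)/\hat s$ converges to a standard normal law, uniformly over $\mathcal M_\gamma$. Hence the $t$-test of non-adjacency has the correct asymptotic level, and its power tends to one when $|\theta|N^{(1-a)/2}\to\infty$.*

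The test remains valid for path-dependent drifts, as considered by Manten et al. (2025).

**Proposition 4.4 (Path-dependent drifts).** *Replace the drift in (1) by a non-anticipative functional $\mu(t,x)$, with $\mu(t,0)$ bounded and with a Fréchet derivative in $x$ that is bounded and Lipschitz, uniformly in $t$. Assume (2), and assume that $t\mapsto\mu(t,X)$ is $\frac12$-Hölder in every $L^q(P)$, $q<\infty$. If $\mu^i$ does not depend on $x^j$ and $\mu^j$ does not depend on $x^i$, then Proposition 4.1 and the normal limit in Corollary 4.3 hold with $\theta=0$. The constants now also depend on these bounds.*

## 5 Discussion and Conclusion

For finitely many variables, unrestricted continuous selection can make any two continuous positive densities indistinguishable. On path space, it leaves the curl of the drift intact. The curl reveals direct adjacencies in the simultaneous presence of feedback, hidden processes and selection, and it can be learned at a polynomial rate exactly when the Hölder exponent exceeds $1/2$.

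The results have limits. Gradient systems have zero curl, and linear systems reveal at most their skeleton. The average $\theta$ can vanish through cancellation even when an edge is present. Section 4 requires additive noise and observations without measurement error. With hidden processes, orientations are identified up to the equivalence in Theorem 3.6, but we give no rate for estimating them. Our results are theoretical, and we have not assessed the test numerically.

## Appendix A Proofs

Let $\mathbb W$ be the law of Brownian motion with initial law $\nu$. Since $\mu$ has linear growth, Girsanov's theorem gives
$$
M:=\frac{dP}{d\mathbb W}=\exp\Big(\int_0^1\mu(X_t)\cdot dX_t-\tfrac12\int_0^1|\mu(X_t)|^2dt\Big).
$$

### A.1 Proof of Theorem 3.1

Let $u$ be a deterministic Lipschitz path in $\mathbb R^O\subseteq\mathbb R^V$ with $u_0=0$. By the Cameron–Martin theorem, the shift by $u$ preserves $\mathbb W$-null sets. Hence $M(X+u)$ is well defined, and
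$$
M(X+u)=M_ue^{Y_u},\qquad Y_u=\int_0^1\mu(X_t+u_t)\cdot\dot u_t\,dt. \tag{4}
$$
Here $M_u$ is the $\mathbb W$-density of the law $P_u$ of (1) with drift $\mu(x+u_t)$.

*Step 1: A ratio determined by the data.* The recorded law has density $\rho=\alpha^{-1}\mathbb E_{\mathbb W}[SM\mid X^O]$ with respect to the $O$-marginal of $\mathbb W$. Under $\mathbb W$, the conditional law of the hidden path given $X^O$ depends only on $X_0^O$, which the shift does not move. Therefore
$$
\frac{\rho(X^O+u)}{\rho(X^O)}=\frac{\mathbb E_{\mathbb W}[(SM)(X+u)\mid X^O]}{\mathbb E_{\mathbb W}[SM\mid X^O]}\qquad Q\text{-a.s.} \tag{5}
$$
On paths starting at $y_0$, the function $\rho$ is proportional to the density of $Q^O(\,\cdot\mid y_0)$ with respect to Wiener measure started at $y_0$. So the left side of (5) is determined by $Q^O$ and $u$.

*Step 2: Loops.* For distinct $i,j\in O$ and $\beta\in\mathbb N_0^O$, there is a polygonal loop $\Gamma$ in $\mathbb R^O$, based at zero and not depending on $\mu$, such that
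$$
\oint_{x+\varepsilon\Gamma}\mu\cdot dx=\varepsilon^{|\beta|+2}\big(\partial^\beta F_{ij}(x)+O(\varepsilon)\big)\quad\text{uniformly in }x. \tag{6}
$$
For $\beta=0$, take the unit square in the $(i,j)$-plane and apply Stokes' theorem. To add a derivative in direction $k$, move to $e_k$, traverse the translated loop, return to zero, and traverse the original loop backwards. This replaces the circulation $c(x)$ by $c(x+\varepsilon e_k)-c(x)$. The final circulation is thus $\varepsilon^{|\beta|+2}$ times an average of $\partial^\beta F_{ij}$ over points within $O(\varepsilon)$ of $x$. This proves (6).

Fix a finite sum with continuous coefficients $\lambda_r$,
$$
f(t,x)=\sum_r\lambda_r(t)\,\partial^{\beta_r}F_{i_rj_r}(x),\qquad J=\int_0^1f(t,X_t)\,dt .
$$
Then $J$ is bounded. On each block $I_m=[t_m,t_{m+1}]$, let $u=u_n$ traverse the loops $\varepsilon_r\Gamma_r$ one after another, where
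$$
\varepsilon_r=(|\lambda_r(t_m)|/n)^{1/(|\beta_r|+2)} .
$$
Reverse a loop when $\lambda_r(t_m)<0$. The length of $u$ on each block is at most some $\delta_n\to0$, so $\|u\|_\infty\le\delta_n$. By (6), the function $c_m(x)=\int_{I_m}\mu(x+u_t)\cdot\dot u_t\,dt$ satisfies
$$
nc_m(x)=f(t,x)+o(1)\quad\text{uniformly in }m,\ t\in I_m\text{ and }x .
$$

*Step 3: The limit.* For $t\in I_m$, put
$$
G(t,x)=\int_{t_m}^t\mu(x+u_s)\cdot\dot u_s\,ds-n(t-t_m)c_m(x).
$$
This function vanishes at both ends of the block. Its first and second derivatives in $x$ are $O(\delta_n)$, because those of $\mu$ are bounded. Itô's formula gives
$$
Y_u-\sum_m\int_{I_m}nc_m(X_t)\,dt=-\int_0^1\nabla G\cdot dX_t-\tfrac12\int_0^1\Delta G\,dt .
$$
Under $P_u$ we have $dX_t=\mu(X_t+u_t)\,dt+dW_t$. Gronwall's inequality bounds $\|X\|_\infty$ by a constant times $1+|X_0|+\|W\|_\infty$. Hence
$$
|Y_u-J|\le\Big|\int_0^1\nabla G\cdot dW_t\Big|+o(1)\,\big(1+|X_0|+\|W\|_\infty\big),
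$$
with a deterministic $o(1)$. The stochastic integral has quadratic variation $O(\delta_n^2)$, and $X_0$ has an exponential moment. It follows that $\mathbb E_{P_u}|e^{Y_u-J}-1|\to0$.

The relative entropy of $P$ with respect to $P_u$ is $O(\delta_n^2)$. So $M_u\to M$ in $L^1(\mathbb W)$ by Pinsker's inequality. By (4) and the boundedness of $J$, we obtain $M(X+u_n)\to Me^J$ in $L^1(\mathbb W)$. Since $S$ is bounded and stable,
$$
(SM)(X+u_n)\to SMe^J\quad\text{in }L^1(\mathbb W).
$$
Thus the ratio (5) converges in $L^1(Q)$ to $\mathbb E_Q[e^J\mid X^O]$.

The paths $u_n$ do not depend on the model, so $Q^O$ determines this conditional expectation. Scaling $f$ gives the conditional moment generating function of $J$, and hence the joint law of $(X^O,J)$. Since $f$ was arbitrary and the processes are continuous, the Cramér–Wold theorem completes the proof. ∎

### A.2 Proofs of Theorem 3.2 and Proposition 3.3

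*Proof of Theorem 3.2.* By Theorem 3.1, $F(X_1)=F'(X_1)$ holds $Q$-almost surely. Under $P$, the law of $X_1$ is equivalent to Lebesgue measure. So $F=F'$ on a set of positive measure, and almost everywhere if $S>0$. Analyticity or continuity, respectively, gives $F=F'$ everywhere. Part 1 follows from the Poincaré lemma.

For part 2, consider the continuous positive functional
$$
D(x)=\exp\Big(\psi(x_1)-\psi(x_0)-\int_0^1\big(\tfrac12\Delta\psi+\mu\cdot\nabla\psi+\tfrac12|\nabla\psi|^2\big)(x_t)\,dt\Big).
$$
By Girsanov's theorem and Itô's formula, $dP'/dP=D$ almost surely on $\{S>0\}$. Under either hypothesis, $1/D$ is bounded on this set. For small $c>0$, the function $S'=cS/D$ is therefore a stable selection rule, and $S'P'=cSP$. ∎

*Proof of Proposition 3.3.* The laws $P$ and $P'$ are equivalent and have full support at time one. Comparing quadratic variations gives $\sigma=\sigma'$. Put $\omega^k=(\mu'^k-\mu^k)/(\sigma^k)^2$.

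For $\nu$-almost every starting point $x_0$, the conditional density $dP'_{x_0}/dP_{x_0}$ is proportional to $S/S'$. By Girsanov's theorem, its logarithm is the Stratonovich integral $\int_0^1\omega\circ dX$ plus a continuous functional of $X$. Hence $\int_0^1\omega\circ dX=g(X)$ almost surely for some continuous $g$.

By the support theorem of Stroock and Varadhan (1972), the support of a Stratonovich SDE with $C_b^\infty$ coefficients contains its solutions driven by piecewise smooth paths. Apply it to $(X,\int_0^\cdot\omega\circ dX)$. By ellipticity, $\int_x\omega=g(x)$ for every polygonal path $x$ starting at $x_0$.

Now let $x$ pause at an arbitrary point $z$, and insert $\lfloor\varepsilon^{-2}\rfloor$ squares of side $\varepsilon$ there. As $\varepsilon\to0$, the change in $g$ tends to zero, while the change in the line integral tends to $(\partial_i\omega^j-\partial_j\omega^i)(z)$. So $\omega$ is closed, and hence a gradient. ∎

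### A.3 Proofs of Proposition 3.5 and Theorem 3.6

Call $j\in A$ a *head* of $A\subseteq V$ if $A\setminus\{j\}\subseteq\mathrm{pa}_j$. With $A=C\cup\{i,j\}$, the triple $(i,j,C)$ is separated exactly when neither $i$ nor $j$ is a head of $A$. Moreover,
$$
\partial_CF_{ij}=\partial_{A\setminus\{j\}}\mu^j-\partial_{A\setminus\{i\}}\mu^i. \tag{7}
$$

*Proof of Proposition 3.5.* If neither node is a head, both terms in (7) vanish. Suppose instead that $j$ is a head. For the perturbed drift, $\partial_CF_{ij}(x)$ is affine in $\vartheta$. The coefficient of $\vartheta_{j,C\cup\{i\}}$ is $\prod_{k\in C\cup\{i\}}\cos x_k$, which is nonzero for almost every $x$. By Fubini's theorem, for almost every $\vartheta$ we have $\partial_CF_{ij}\ne0$ almost everywhere. Faithfulness follows, since $X_1$ has a Lebesgue density under every $Q$. ∎

*Proof of Theorem 3.6.* For triples within $O$, separation in $\mathcal G$ and in $\mathcal G|_O$ coincide. Part 1 therefore follows from Theorem 3.1 and Proposition 3.5.

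For part 2, we use the expansion familiar from the Hammersley–Clifford theorem (Besag, 1974). For $j\in A$, let $g_{A,j}$ be the restriction of $\partial_{A\setminus\{j\}}\mu^j$ to $x_{V\setminus A}=0$. Let $\mathsf I_B$ integrate from $0$ to $x_k$ in each variable $k\in B$. The fundamental theorem of calculus, applied in every variable except $x_j$, gives
$$
\mu^j=\sum_{A\ni j}\mathsf I_{A\setminus\{j\}}\,g_{A,j}.
$$
Since $\mathcal I^{\mathcal G'}\subseteq\mathcal I^{\mathcal G}$, identity (7) shows that $g_{A,j}$ is the same function $g_A$ for all $j\in A$ that are not heads of $A$ in $\mathcal G'$. Set $g_A=0$ if there is no such $j$. With $\psi=-\sum_A\mathsf I_Ag_A$, we get
$$
\mu^j+\partial_j\psi=\sum_{A\ni j}\mathsf I_{A\setminus\{j\}}(g_{A,j}-g_A).
$$
Only sets with head $j$ in $\mathcal G'$ contribute. This function therefore depends only on $x_j$ and the parents of $j$ in $\mathcal G'$.

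Multiply it by a smooth compactly supported cutoff in these variables, equal to one on a sufficiently large cube. The result is an admissible drift compatible with $\mathcal G'$, and Theorem 3.2(2) applies.

For part 3, $(i,j,\emptyset)$ is separated exactly when $i$ and $j$ are not adjacent. Without two-cycles, each set has at most one head. Hence $i\to k\leftarrow j$ holds exactly when neither $(i,k,\{j\})$ nor $(j,k,\{i\})$ is separated. Conversely, for $C\ne\emptyset$, we have $C\cup\{i\}\subseteq\mathrm{pa}_j$ exactly when $i\to j\leftarrow k$ for all $k\in C$. So the skeleton and the colliders determine all separations. ∎

### A.4 Proofs of the Upper Bounds

We work under $P$. For a random variable, $Y=O(a)$ means that $\|Y\|_{L^q}\lesssim a$ for every finite $q$. We write $\mathbb E_m$ for conditional expectation given the past at time $t_m$. Set
$$
s_m=\xi_m+\eta_m,\qquad b_m=\tfrac12(\xi_m-\eta_m),\qquad\zeta(s)=\frac{s^je_i-s^ie_j}{|(s^i,s^j)|},\qquad\kappa=\sqrt{\frac8{\pi n}},
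$$
with $\zeta(s)=e_i$ if the denominator vanishes. With $w_m=\kappa\,\varphi(X^O_{t_m})\,\zeta(s_m)$, definition (3) becomes
$$
T_n=4n\sum_mw_m\cdot b_m .
$$
Let $\Lambda_m$ be the tent function of height one on $I_m=[t_m,t_{m+1}]$. Adding $\Lambda_mz$ to the path changes $b_m$ by $z$ and leaves all the weights $w_{m'}$ unchanged. With $L=\frac12\Delta+\mu\cdot\nabla$, define
$$
\ell_m^l=\sum_k\int\Lambda_mF_{lk}(X_t)\,dW^k_t-\int\Lambda_m\,L\mu^l(X_t)\,dt,\qquad\Psi=\sum_mw_m\cdot\ell_m .
$$
Finally, let $J=\int_0^1\varphi(X^O_t)F_{ij}(X_t)\,dt$, so that $\theta=\mathbb E_QJ$.

**Lemma A.1.** *We have $T_n=O(n^{1/2})$ and $\Psi-J=O(n^{-1/2})$.*

*Proof.* Let $\Delta_m=W_{t_{m+1}}-W_{t_m}$, and let $\hat b_m$ be the analogue of $b_m$ for $W$. Standard moment estimates give $s_m=\Delta_m+O(1/n)$ and $b_m=\hat b_m+O(1/n)$. They also give $\ell_m=\hat\ell_m+O(1/n)$, where
$$
\hat\ell_m^l=\sum_kF_{lk}(X_{t_m})\int\Lambda_m\,dW^k .
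$$
We have $|\zeta(s_m)-\zeta(\Delta_m)|\le2|s_m-\Delta_m|/|(\Delta_m^i,\Delta_m^j)|$. The norm of a planar standard Gaussian has a finite moment of order $-3/2$. The conditional Hölder inequality with exponents $3/2$ and $3$ therefore shows that
$$
\mathbb E_m\big[(\zeta(s_m)-\zeta(\Delta_m))\cdot Y\big]=O(1/n)\quad\text{whenever }Y=O(n^{-1/2}). \tag{8}
$$

The variable $\hat b_m$ is centered and independent of $\Delta_m$ and the past. By (8), the summands of $T_n$ have conditional means $O(n^{-1/2})$. The summands themselves are $O(1)$. Burkholder's inequality gives $T_n=O(n^{1/2})$.

Next, $\mathbb E[\int\Lambda_m\,dW\mid\Delta_m]=\Delta_m/2$. Using the antisymmetry of $F$ and the independence of the coordinates of $W$, we obtain
$$
\mathbb E_m[\zeta(\Delta_m)\cdot\hat\ell_m]=\tfrac12F_{ij}(X_{t_m})\,\mathbb E|(\Delta^i_m,\Delta^j_m)|=\frac{F_{ij}(X_{t_m})}{n\kappa}.
$$
By (8), it follows that
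$$
\mathbb E_m[w_m\cdot\ell_m]=n^{-1}\varphi(X^O_{t_m})F_{ij}(X_{t_m})+O(n^{-3/2}).
$$
These conditional means sum to $J+O(n^{-1/2})$, because $\varphi F_{ij}$ is Lipschitz. Each summand of $\Psi$ is $O(1/n)$, so the martingale part is $O(n^{-1/2})$. ∎

Now put $v=\sum_mw_m\Lambda_m$ and $\tau^2=4n\sum_m|w_m|^2$. Then $T_n(X+\varepsilon v)=T_n(X)+\varepsilon\tau^2$. Define the path on which the statistic has been reset to zero,
$$
X^\circ=X-\frac{T_n}{\tau^2}\,v .
$$
Since $\tau^2\ge4n^2\kappa^2$ and $\|v\|_\infty\le3\kappa$,
$$
\|X-X^\circ\|_\infty\le|T_n|\,n^{-3/2}. \tag{9}
$$

**Lemma A.2.** *We have $\mathbb E_P[T_n-\Psi\mid X^\circ]=0$.*

*Proof.* We use integration by parts in the form of Bismut (1981). Let $u$ be a deterministic Lipschitz path with $u_0=0$. Let $G$ be bounded and measurable, with a bounded derivative $D_uG$ along $u$. The process $X+\varepsilon u$ solves (1) with driving path
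$$
W+\int_0^\cdot\big(\varepsilon\dot u_t+\mu(X_t)-\mu(X_t+\varepsilon u_t)\big)\,dt .
$$
The integrand is bounded by a constant times $|\varepsilon|$. Applying Girsanov's theorem and differentiating at $\varepsilon=0$ gives
$$
\mathbb E[D_uG]=\mathbb E\Big[G\int_0^1\big(\dot u_t-D\mu(X_t)u_t\big)\cdot dW_t\Big]. \tag{10}
$$

Take $u=\Lambda_me_l$. Since
$$
\int\dot\Lambda_m\,dW^l=4nb_m^l+\int\Lambda_m\,d\mu^l(X_t),
$$
Itô's formula shows that the integral in (10) equals $4nb_m^l-\ell_m^l$.

Apply (10) to $G=w_m^l\,g(X^\circ)$, where $g$ is a $C_b^1$ function of finitely many path values. This is allowed: along $u$, the quantities $w_m$, $v$ and $\tau$ are constant, and $X^\circ$ moves with bounded velocity. Summing over $m$ and $l$ gives
$$
\mathbb E\big[D_v\,g(X^\circ)\big]=\mathbb E\big[(T_n-\Psi)\,g(X^\circ)\big].
$$
The left side is zero, because $X^\circ$ does not change when $X$ moves along $v$. A monotone class argument extends the resulting identity to all bounded Borel $g$. ∎

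*Proof of Proposition 4.1.* Lemma A.2 gives $\mathbb E_P[(T_n-\Psi)S(X^\circ)]=0$. Hence
$$
\alpha(\mathbb E_QT_n-\theta)=\mathbb E_P\big[(T_n-\Psi)(S(X)-S(X^\circ))\big]+\mathbb E_P[(\Psi-J)S(X)].
$$
The last term is $\lesssim n^{-1/2}\le n^{1/2-\gamma}$ in absolute value.

Split the first term according to the events $k\le|T_n|/\sqrt n<k+1$. By (9), (2) and Hölder's inequality with conjugate exponent $p'$, its absolute value is at most
$$
\sum_{k\ge0}\big\|(T_n-\Psi)\mathbf 1\{|T_n|\ge k\sqrt n\}\big\|_{L^{p'}}\;K\Big(\frac{k+1}n\Big)^\gamma .
$$
Lemma A.1, with the Cauchy–Schwarz and Markov inequalities, bounds the norm by a constant times $\sqrt n\,(k+1)^{-3}$. This proves the bias bound. The upper moment bounds follow from Lemma A.1 and $Q\le KP$.

It remains to bound the variance from below. Under $\mathbb W$, conditionally on $(X_{t_m})_m$, the statistic $T_n$ is Gaussian with variance $\tau^2\ge n$. Thus the event $E=\{|T_n-\mathbb E_QT_n|\le c\sqrt n\}$ has $\mathbb W(E)\le c$. Moreover,
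$$
\mathrm{KL}(Q\|\mathbb W)\le\log K+K\,\mathbb E_P|\log M|\lesssim1 .
$$
The entropy inequality $Q(E)\le(\mathrm{KL}(Q\|\mathbb W)+\log2)/\log(1/c)$ gives $Q(E)\le1/2$ for a small fixed $c$. Hence $\operatorname{Var}_QT_n\ge c^2n/2$. ∎

*Proof of Corollary 4.3.* By Proposition 4.1, the standardized fourth moments of $T_n$ are uniformly bounded. The Berry–Esseen theorem therefore applies uniformly, and $\hat s^2/\operatorname{Var}_QT_n\to1$ uniformly in probability. The ratio of bias to standard error is $\lesssim\sqrt N\,n^{-\gamma}\to0$. The standard error is of order $N^{(a-1)/2}$, which gives the claim about power. ∎

*Proof of Proposition 4.4.* Formula (10) holds with the Fréchet derivative. So Lemma A.2 holds with
$$
\ell_m^l=\int\dot\Lambda_m\,\mu^l(t,X)\,dt+\int_{t_m}^1D\mu(t,X)[\Lambda_me_l]\cdot dW_t .
$$
The bounds on $T_n$ are unchanged, and it suffices to show that $\Psi=O(n^{-1/2})$.

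The parts of the stochastic integrals beyond $t_{m+1}$ contribute $\int_0^1D\mu(t,X)[v^{(t)}]\cdot dW_t$ to $\Psi$. Here $v^{(t)}$ is the part of $v$ on the blocks completed by time $t$. The integrand is adapted and bounded by a constant times $\kappa$, so this contribution is $O(n^{-1/2})$.

Let $\bar X$ be $X$ stopped at $t_m$, and let $\hat X$ continue it by the increments of $W$. Up to $O(1/n)$, the remaining part of $\ell_m^l$ equals
$$
\hat\ell_m^l=\int\dot\Lambda_m\,\mu^l(t,\hat X)\,dt+\int_{I_m}D\mu(t,\bar X)[\Lambda_me_l]\cdot dW_t .
$$
This is $O(n^{-1/2})$, by the Hölder assumption and $\int\dot\Lambda_m\,dt=0$.

By non-adjacency, $\hat\ell^i_m$ does not involve the increments of $W^j$ on the block. The $i$-th component of $\zeta(\Delta_m)$ is odd in these increments. The same holds with $i$ and $j$ exchanged, so $\mathbb E_m[\zeta(\Delta_m)\cdot\hat\ell_m]=0$. Now (8) and Burkholder's inequality give $\Psi=O(n^{-1/2})$, as in Lemma A.1. ∎

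### A.5 Proof of Theorem 4.2

By Proposition 4.1, the sample mean of $T_n$ has root mean squared error $\lesssim n^{1/2-\gamma}+\sqrt{n/N}$. Taking $n=\lceil N^{1/(2\gamma)}\rceil$ gives the upper bound.

For the lower bound, we approximate a stochastic integral by a Hölder function of the path. Write $[z]_r$ for $z$ clipped to $[-r,r]$.

**Lemma A.3.** *Let $X$ be a planar Brownian motion started at zero, let $I=\int_0^1X^1\,dX^2$, and let $1/2<\gamma\le1$. For every power of two $n$, there is a functional $\tilde I$ such that*
$$
\|I-\tilde I(X)\|_{L^4}\lesssim n^{-1/2},\qquad|\tilde I(x)-\tilde I(y)|\lesssim n^{\gamma-1/2}\|x-y\|_\infty^\gamma .
$$

*Proof.* Let $I^{(k)}$ be the Itô sum on $k$ equal blocks. Then $I^{(1)}=0$ and $\|I-I^{(n)}\|_{L^4}\lesssim n^{-1/2}$. Moreover,
$$
I^{(2k)}-I^{(k)}=\frac{U_k}{2\sqrt k},\qquad U_k=\frac1{\sqrt k}\sum_{m<k}g_mg'_m .
$$
Here $g_m$ is the standardized increment of $X^1$ on the first half of block $m$, and $g'_m$ is that of $X^2$ on the second half. These are independent standard Gaussians. For $r\ge1$, put
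$$
\tilde U_k=\Big[\frac1{\sqrt k}\sum_{m<k}[g_m]_r[g'_m]_r\Big]_r .
$$

We claim that $\|U_k-\tilde U_k\|_{L^4}\lesssim r^{-q}$ for each fixed $q$, uniformly in $k$. For the inner clipping, apply the Marcinkiewicz–Zygmund inequality to the independent centered variables $g_mg'_m-[g_m]_r[g'_m]_r$. For the outer clipping, use $|z-[z]_r|\le|z|^{q+1}r^{-q}$ and the uniformly bounded moments of the inner sum.

As functions of the path, $g_m$ and $g_m'$ are $2\sqrt{2k}$-Lipschitz. Hence $\tilde U_k$ is $6rk$-Lipschitz. It is also bounded by $r$, so it is $\gamma$-Hölder with constant $6rk^\gamma$.

Take $r=(n/k)^b$ with $b=(\gamma-\frac12)/2$, and take $q=1/b$. Let $\tilde I=\sum_k\tilde U_k/(2\sqrt k)$, summed over the powers of two $k<n$. The total clipping error is
$$
\lesssim\sum_kk^{-1/2}\,\frac kn\lesssim n^{-1/2}.
$$
The Hölder constant is $\lesssim\sum_k(n/k)^bk^{2b}\lesssim n^{2b}=n^{\gamma-1/2}$. ∎

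We now apply the two-point method (Tsybakov, 2009, Chapter 2). Let $\gamma>1/2$, $(i,j)=(1,2)$ and $X_0=0$. Any further coordinates are independent Brownian motions in both models. Choose a power of two $n\in[N^{1/(2\gamma)},2N^{1/(2\gamma)})$, and put $\varepsilon=c\,n^{1/2-\gamma}$ for a small constant $c>0$.

*Model 1* has $\mu^1=0$, $\mu^2(x)=\varepsilon x_1$ and $S=1$. Thus $\theta=\varepsilon$. Its log-density with respect to $\mathbb W$ is
$$
h=\varepsilon I-Z,\qquad Z=\tfrac12\varepsilon^2\int_0^1(X_t^1)^2\,dt .
$$

*Model 0* has $\mu=0$, so $\theta=0$. Its selection rule is
$$
S=e^{\tilde h-1},\qquad\tilde h=\big[\varepsilon\tilde I-\min(1,Z)\big]_1 .
$$
The functional $\min(1,Z)$ is bounded by one and $\sqrt2\,\varepsilon$-Lipschitz. By Lemma A.3, for small $c$ the rule $S$ is $\gamma$-Hölder with constant at most $2$. Since also $S\ge e^{-2}\ge1/K$, both models belong to $\mathcal M_\gamma$.

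We have
$$
|h-\tilde h|\le|h-[h]_1|+\varepsilon|I-\tilde I|+(Z-1)_+ .
$$
In $L^4(\mathbb W)$, the first and last terms are $\lesssim\varepsilon^q$ for every fixed $q$. Choosing $q$ large gives $\|h-\tilde h\|_{L^4}\lesssim\varepsilon n^{-1/2}$. Furthermore, $\mathbb E_{\mathbb W}e^{2h}=\mathbb E_{\mathbb W}e^{2Z}\lesssim1$ for small $c$. By the mean value theorem and Hölder's inequality,
$$
\|e^{h/2}-e^{\tilde h/2}\|_{L^2(\mathbb W)}\lesssim\varepsilon n^{-1/2}=c\,n^{-\gamma}\le c\,N^{-1/2}.
$$
Normalizing $e^{\tilde h/2}$ at most doubles this distance. So the Hellinger distance between the two recorded laws is $\lesssim cN^{-1/2}$, and the total variation distance between their $N$-fold products is $\lesssim c$.

Choose $c$ so that this distance is at most $1/2$. Every test between the two models then has error probabilities summing to at least $1/2$. Consequently every estimator errs by at least $\varepsilon/2$ with probability at least $1/4$ in one of them. Hence
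$$
R_N(\gamma)\ge\varepsilon/4\gtrsim N^{-(2\gamma-1)/(4\gamma)},
$$
which proves part 1.

Finally, let $\gamma\le1/2$. For every $\gamma'\in(1/2,1]$, the two models constructed for $\gamma'$ also belong to $\mathcal M_\gamma$, because $\min(1,2\delta^{\gamma'})\le2\delta^\gamma$. Therefore $R_N(\gamma)\ge c_{\gamma'}N^{-(2\gamma'-1)/(4\gamma')}$ with $c_{\gamma'}>0$. The exponent tends to zero as $\gamma'\downarrow1/2$, which proves part 2. ∎
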